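# A Short Energy Proof of the $\mathcal H_2$ Formula for Linear Primal-Dual Methods

Claude

*Autonomous unpublished manuscript*

*Abstract*—Simpson-Porco, Poolla, Monshizadeh and Dörfler computed the $\mathcal H_2$ norm of the primal-dual method for a strictly convex quadratic program with linearly independent equality constraints, taking the cost-weighted primal error as output. The norm depends on neither the cost matrix nor the constraint matrix. Their proof establishes stability with a perturbed Lyapunov function and then solves a Lyapunov equation. We obtain both stability and the formula from one classical energy identity, applied to a trajectory and to its time derivative. The argument invokes no stability theorem, solves no matrix equation, and does not need the cost matrix to be diagonal. For uniform costs and time constants, reweighting the energy gives their augmented Lagrangian formula as well. We also recover their formulas for distributed frequency controllers, on any connected communication graph.

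## I. INTRODUCTION

The primal-dual method solves a constrained convex program by descending the Lagrangian in the decision variables and ascending it in the multipliers [1]. When the method runs online, as it does in secondary frequency control, its data are noisy, and one wants to know how much of the noise reaches the decision variables. For strictly convex quadratic programs with diagonal cost and independent equality constraints, Simpson-Porco, Poolla, Monshizadeh and Dörfler gave an exact answer [2, Theorem 3.1]: the $\mathcal H_2$ norm from the disturbances to the cost-weighted error is determined by the input matrices and the time constants alone. This note gives a simpler proof of that theorem.

### A. Earlier Proofs and Related Ideas

The theorem is stated without proof in [2]. A proof, written for particular input matrices, appears in the journal version [3, Lemma 2.1 and Theorem 3.1] and has two stages. The first establishes stability, by adding a small cross term to the energy and checking definiteness with a Schur complement. The second solves the Lyapunov equation for the observability Gramian under a block-diagonal ansatz, using the diagonal cost and a pseudoinverse of the constraint matrix, and appeals to uniqueness of the solution.

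Known arguments can shorten this route. The Gramian can be guessed and verified. Stability can be deduced from LaSalle's invariance principle, as in [4, Proposition 2.1], or from a computation with complex eigenvectors, as in [5, Theorem 3.6] and [6, Lemma 1]. These variants still contain a separate stability analysis resting on a general theorem, either the invariance principle or the eigenvalue criterion for decay. Our proof needs neither.

Its ingredients are classical. The energy is the Lyapunov function of Arrow, Hurwicz and Uzawa [1], interpreted as a Hamiltonian in [4], [7]. Up to a constant factor, it is also the quadratic form of the Gramian found in [3]. Evaluating an energy on the velocity is Krasovskii's method, which is applied to primal-dual dynamics in [8], [9]. Recovering a multiplier from the primal equation is the usual way to estimate the pressure in the time-dependent Stokes problem; see, e.g., [10]. Deducing decay from square integrability is an idea associated with Datko [11]. Finally, the formula has a mechanical counterpart, in which the power absorbed from white-noise base excitation depends on the oscillator only through its mass [12]. What we add is the combination of these ideas into a direct proof.

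### B. Contributions

Section II fixes the model and the definition of the norm. Section III proves the main formula (Theorem 3.1). An impulse deposits a known amount of energy, and the squared output is proportional to the rate at which energy is lost. It therefore suffices to show that no energy remains in the limit, and this follows from a second use of the same balance. We then treat the augmented method with uniform costs and time constants (Theorem 3.2). Section IV specializes both results to frequency control. No result from the references is used in the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th standard basis vector, and $\mathbb 1_n$ is the vector of ones. We write $M\succ0$ if $M$ is symmetric positive definite, and $f\in L_2$ if $\int_0^\infty\|f(t)\|^2\,dt<\infty$.

## II. BACKGROUND ON PRIMAL-DUAL DYNAMICS AND THE $\mathcal H_2$ NORM

### A. The Primal-Dual Dynamics

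Let $Q\in\mathbb R^{n\times n}$ satisfy $Q\succ0$, and let $S\in\mathbb R^{r\times n}$ have full row rank. The problem of minimizing $\frac12x^\top Qx+c^\top x$ subject to $Sx=b$ has the Lagrangian
$$L(x,\nu)=\tfrac12x^\top Qx+c^\top x+\nu^\top(Sx-b).$$
Given time-constant matrices $\tau_x,\tau_\nu\succ0$, the primal-dual method is $\tau_x\dot x=-\nabla_xL$, $\ \tau_\nu\dot\nu=\nabla_\nu L$. We measure $(x,\nu)$ from the saddle point of $L$ and add a disturbance $\eta\in\mathbb R^m$ through matrices $B_1\in\mathbb R^{n\times m}$ and $B_2\in\mathbb R^{r\times m}$. This gives the system studied in [2]:
$$
\begin{aligned}
\tau_x\dot x&=-Qx-S^\top\nu+B_1\eta,\\
\tau_\nu\dot\nu&=Sx+B_2\eta,\\
y&=\tfrac1{\sqrt2}Q^{1/2}x .
\end{aligned}\tag{1}
$$
A solution with $\eta=0$ is called *unforced*.

### B. The $\mathcal H_2$ Norm as Impulse Response Energy

For a system $G$ given by $\dot z=Az+B\eta$, $y=Cz$, the $j$th impulse response is the unforced solution starting at $z(0)=Be_j$. Its output is $y_j(t)=Ce^{At}Be_j$, and
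$$\|G\|_{\mathcal H_2}^2=\sum_{j=1}^m\int_0^\infty\|y_j(t)\|^2\,dt.\tag{2}$$
This standard definition makes sense, with values in $[0,\infty]$, before anything is known about stability.

It is the quantity computed in [2]. Indeed, when the observability Gramian $X=\int_0^\infty e^{A^\top t}C^\top Ce^{At}dt$ exists, (2) reads $\operatorname{Tr}(B^\top XB)$. It is also the steady-state output variance under unit white noise, since for $z(0)=0$ the variance $\mathbb E\|y(t)\|^2$ is the sum (2) with the integrals stopped at time $t$.

## III. $\mathcal H_2$ PERFORMANCE FROM THE ENERGY BALANCE

The following statement contains [2, Theorem 3.1], in which $Q$, $\tau_x$ and $\tau_\nu$ are also assumed diagonal.

**Theorem 3.1 (Primal-Dual $\mathcal H_2$ Formula):** *Let $Q,\tau_x,\tau_\nu\succ0$, let $S$ have full row rank, and let $B_1,B_2$ be arbitrary. Then every unforced solution of (1) tends to zero, and*
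$$\|G\|_{\mathcal H_2}^2=\tfrac14\operatorname{Tr}(B_1^\top\tau_x^{-1}B_1)+\tfrac14\operatorname{Tr}(B_2^\top\tau_\nu^{-1}B_2).\tag{3}$$
*In particular, if $\tau_x=\tau_1I_n$, $\tau_\nu=\tau_2I_r$, $B_1=b_1[\,I_n\ \ 0\,]$ and $B_2=b_2[\,0\ \ I_r\,]$, then*
$$\|G\|_{\mathcal H_2}^2=\frac{b_1^2}{4\tau_1}\,n+\frac{b_2^2}{4\tau_2}\,r.\tag{4}$$

*Proof:* Along any unforced solution, the energy $V=x^\top\tau_xx+\nu^\top\tau_\nu\nu$ satisfies
$$\dot V=2x^\top(-Qx-S^\top\nu)+2\nu^\top Sx=-2x^\top Qx=-4\|y\|^2.\tag{5}$$
Since $V\ge0$ and $Q\succ0$, integrating (5) shows that $x\in L_2$. The derivative $(\dot x,\dot\nu)$ is itself an unforced solution, so $\dot x\in L_2$ as well. Hence
$$S^\top\nu=-\tau_x\dot x-Qx\in L_2,$$
and $\nu\in L_2$ because $S^\top$ has a left inverse. Thus $V$ is integrable and nonincreasing, so $V(t)\to0$. The solution therefore tends to zero, and (5) gives
$$\int_0^\infty\|y\|^2\,dt=\tfrac14V(0).$$
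The $j$th impulse response starts at $(\tau_x^{-1}B_1e_j,\ \tau_\nu^{-1}B_2e_j)$, where
$$V(0)=e_j^\top\big(B_1^\top\tau_x^{-1}B_1+B_2^\top\tau_\nu^{-1}B_2\big)e_j .$$
Summing over $j$ gives (3), and substitution gives (4). $\square$

The proof shows why $Q$ and $S$ are absent from (3). The constraints move energy between $x$ and $\nu$, and the cost dissipates it. Together they determine when the energy appears at the output, but all of it appears eventually.

No compactness or spectral argument is concealed in the proof. It applies word for word to bounded operators on real Hilbert spaces, with finitely many inputs, provided that $Q,\tau_x,\tau_\nu$ are self-adjoint and coercive and the adjoint of $S$ has a bounded left inverse. It also tolerates a singular state matrix, as we now record for use in Section IV.

**Remark 3.1 (Redundant Constraints):** Let $S$ have any rank, and suppose that $\operatorname{range}B_2\subseteq\operatorname{range}S$. Then the impulse responses still tend to zero, and (3) still holds.

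To see this, note that the rank assumption served only to pass from $S^\top\nu\in L_2$ to $\nu\in L_2$. Along an impulse response, $\nu$ starts and remains in $\operatorname{range}(\tau_\nu^{-1}S)$. On this subspace $S^\top$ is injective, because $\tau_\nu\nu=Sw$ and $S^\top\nu=0$ imply $\nu^\top\tau_\nu\nu=\nu^\top Sw=0$. The step is therefore still valid. The range condition cannot simply be dropped: if $S=0$, $B_1=0$ and $B_2\ne0$, then $G=0$, while the right side of (3) is positive.

### A. Performance with an Augmented Lagrangian

Adding $\frac\rho2\|Sx-b\|^2$ to the Lagrangian, with $\rho\ge0$, and keeping the same output leads to
$$
\begin{aligned}
\tau_x\dot x&=-(Q+\rho S^\top S)x-S^\top\nu+B_1\eta,\\
\tau_\nu\dot\nu&=Sx+B_2\eta,\\
y&=\tfrac1{\sqrt2}Q^{1/2}x .
\end{aligned}\tag{6}
$$
The output now records only part of the dissipation. The treatment in [3, Theorem 3.4] passes to singular-vector coordinates and checks observability. Here it is enough to reweight the energy. The result contains [2, Theorem 3.2].

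**Theorem 3.2 (Augmented $\mathcal H_2$ Formula):** *In (6), let $S$ have full row rank, and let $Q=qI_n$, $\tau_x=\tau_1I_n$ and $\tau_\nu=\tau_2I_r$ with $q,\tau_1,\tau_2>0$. Put*
$$P=q(qI_n+\rho S^\top S)^{-1},\qquad R=q(qI_r+\rho SS^\top)^{-1}.$$
*Then, for arbitrary $B_1$ and $B_2$,*
$$\|G\|_{\mathcal H_2}^2=\frac1{4\tau_1}\operatorname{Tr}(B_1^\top PB_1)+\frac1{4\tau_2}\operatorname{Tr}(B_2^\top RB_2).\tag{7}$$
*In particular, if $B_1=b_1[\,I_n\ \ 0\,]$, $B_2=b_2[\,0\ \ I_r\,]$, and $\sigma_1,\dots,\sigma_r>0$ are the singular values of $S$, then*
$$\|G\|_{\mathcal H_2}^2=\frac{b_1^2}{4\tau_1}(n-r)+\Big(\frac{b_1^2}{4\tau_1}+\frac{b_2^2}{4\tau_2}\Big)\sum_{i=1}^r\frac{q}{q+\rho\sigma_i^2},\tag{8}$$
*which tends to $b_1^2(n-r)/(4\tau_1)$ as $\rho\to\infty$.*

*Proof:* From $(qI_r+\rho SS^\top)S=S(qI_n+\rho S^\top S)$ we get $SP=RS$. Along an unforced solution of (6), the weighted energy $W=\tau_1x^\top Px+\tau_2\nu^\top R\nu$ therefore satisfies
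$$\dot W=-2q\|x\|^2+2\nu^\top(RS-SP)x=-4\|y\|^2 .$$
The solution tends to zero by Theorem 3.1, applied with cost matrix $qI_n+\rho S^\top S$. Hence $\int_0^\infty\|y\|^2dt=W(0)/4$. For the $j$th impulse response,
$$W(0)=e_j^\top\big(\tau_1^{-1}B_1^\top PB_1+\tau_2^{-1}B_2^\top RB_2\big)e_j,$$
and summing over $j$ gives (7).

The matrix $SS^\top$ has eigenvalues $\sigma_1^2,\dots,\sigma_r^2$, and $S^\top S$ has these together with $n-r$ zeros. So $\operatorname{Tr}R=\sum_i q/(q+\rho\sigma_i^2)$ and $\operatorname{Tr}P=n-r+\operatorname{Tr}R$. This gives (8) and its limit. $\square$

The identity $SP=RS$ holds for every $S$, and only the decay of the impulse responses was needed for (7). By Remark 3.1, formula (7) therefore holds for $S$ of any rank whenever $\operatorname{range}B_2\subseteq\operatorname{range}S$.

## IV. APPLICATION TO DISTRIBUTED FREQUENCY CONTROL

### A. The Controller

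Consider $n\ge2$ buses with nominal power injections $P^*\in\mathbb R^n$ and a diagonal matrix $K\succ0$ of reserve costs. Optimal frequency regulation asks for reserves $p$ that minimize $\frac12p^\top Kp$ subject to $\mathbb 1_n^\top(P^*+p)=0$. Let $E_c$ be the node-edge incidence matrix of a connected communication graph. The controller of [2, Section IV] is
$$
\begin{aligned}
\tau_\mu\dot\mu&=-(K^{-1}+\rho E_cE_c^\top)\mu-E_c\nu+P^*+B_1\eta,\\
\tau_\nu\dot\nu&=E_c^\top\mu,\qquad p=-K^{-1}\mu,
\end{aligned}\tag{9}
$$
where $\tau_\mu,\tau_\nu\succ0$, $\rho\ge0$, and $B_1\eta$ models fluctuations of the injections.

Since $\operatorname{range}E_c=\mathbb 1_n^\perp$, the undisturbed controller has an equilibrium with $\mu=\alpha\mathbb 1_n$, where $\alpha=\mathbb 1_n^\top P^*/(\mathbb 1_n^\top K^{-1}\mathbb 1_n)$. Let $p^*$ be the corresponding reserve. In coordinates centered at this equilibrium, let $G$ be the system from $\eta$ to $y=\frac1{\sqrt2}K^{1/2}(p-p^*)$.

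### B. $\mathcal H_2$ Performance of the Controller

The next formulas are stated for acyclic graphs in [2, Theorems 4.1 and 4.2].

**Corollary 4.1 (Frequency Controller Performance):** *Let the communication graph in (9) be connected.*

*(i) If $\rho=0$, then $\|G\|_{\mathcal H_2}^2=\frac14\operatorname{Tr}(B_1^\top\tau_\mu^{-1}B_1)$. For $\tau_\mu=\tau_1I_n$ and $B_1=b_1I_n$, this equals $b_1^2n/(4\tau_1)$.*

*(ii) If $K=kI_n$, $\tau_\mu=\tau_1I_n$, $\tau_\nu=\tau_2I$ and $B_1=b_1I_n$, then*
$$\|G\|_{\mathcal H_2}^2=\frac{b_1^2}{4\tau_1}\Big(1+\sum_{i=1}^{n-1}\frac1{1+\rho k\sigma_i^2}\Big),$$
*where the $\sigma_i$ are the nonzero singular values of $E_c$. This tends to $b_1^2/(4\tau_1)$ as $\rho\to\infty$.*

*Proof:* Up to the sign of the output, $G$ is the system (6) with $Q=K^{-1}$, $S=E_c^\top$ and $B_2=0$. The range condition of Remark 3.1 holds trivially, so (3) gives (i). For (ii), apply (7) with $q=1/k$. By connectedness, the eigenvalues of $E_cE_c^\top$ are $0,\sigma_1^2,\dots,\sigma_{n-1}^2$, which gives the stated trace. $\square$

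## V. CONCLUSIONS

For strictly convex quadratic programs with independent equality constraints, the $\mathcal H_2$ formula of [2] follows from the single identity $\dot V=-4\|y\|^2$. Applied to a trajectory and to its derivative, the identity shows that all the energy is dissipated. Integrated over time, it then gives the norm.

Linearity is what makes the derivative of a solution another solution, so the argument as written does not cover nonquadratic costs or inequality constraints. For the augmented method, our exact formula retains the assumption in [2] of uniform costs and time constants.

## REFERENCES

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[2] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Quadratic performance of primal-dual methods with application to secondary frequency control of power systems," in *IEEE Conf. on Decision and Control*, 2016.

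[3] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Input-output performance of linear-quadratic saddle-point algorithms with application to distributed resource allocation problems," *IEEE Transactions on Automatic Control*, vol. 65, no. 5, 2020. Result numbers refer to arXiv:1803.02182.

[4] A. van der Schaft, "Suboptimal control by primal-dual gradient dynamics," arXiv:2606.18818, 2026.

[5] M. Benzi, G. H. Golub, and J. Liesen, "Numerical solution of saddle point problems," *Acta Numerica*, vol. 14, pp. 1–137, 2005.

[6] M. Li and M. Nagahara, "Exponential convergence of augmented primal-dual gradient algorithms for partially strongly convex functions," arXiv:2410.02192, 2024.

[7] T. Stegink, C. De Persis, and A. van der Schaft, "A unifying energy-based approach to stability of power grids with market dynamics," *IEEE Transactions on Automatic Control*, vol. 62, no. 6, pp. 2612–2622, 2017.

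[8] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, no. 12, pp. 1974–1981, 2010.

[9] K. C. Kosaraju, Y. Kawano, and J. M. A. Scherpen, "Krasovskii's passivity," arXiv:1903.05182, 2019.

[10] E. Burman and M. A. Fernández, "Galerkin finite element methods with symmetric pressure stabilization for the transient Stokes equations: Stability and convergence analysis," *SIAM Journal on Numerical Analysis*, vol. 47, no. 1, pp. 409–439, 2008.

[11] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 32, pp. 610–616, 1970.

[12] R. S. Langley, "A general mass law for broadband energy harvesting," *Journal of Sound and Vibration*, vol. 333, no. 3, pp. 927–936, 2014.
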